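# A short convergence proof for distributed clustering without quantization errors

Claude

*Autonomous unpublished manuscript*

**Abstract** Nodes in a sensor network can cluster their readings without gathering them in one place, by repeatedly splitting, sending and merging weighted summaries. Eyal, Keidar and Rom gave a generic algorithm of this kind. Their main theorem says that all nodes converge to one clustering, on every connected topology, under full asynchrony and for every merging criterion. Their setting bounds cluster weights from below and assumes away quantization errors, which we take to mean that halving is exact. We give a short, self-contained proof of the theorem in this setting. It consists of one elementary lemma, applied first to clusters and then to nodes and messages. Exact halving is needed only for the convergence of relative weights at individual nodes. It cannot simply be dropped: with the rounding rule taken literally, a three-node example fails to converge for arbitrarily small weight quanta.

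**Keywords** Distributed clustering · Gossip · Convergence · Potential functions

## 1 Introduction

A network of sensors often needs more than the average of its readings. If a few sensors stand near a fire, the useful description consists of two groups of readings, each with its own temperature and size. In *distributed clustering*, every node must learn such a description while storing and sending only a few summaries.

Eyal, Keidar and Rom [5] proposed a generic algorithm for this task. A node sends half of each of its clusters to a neighbor, which merges them with its own according to a rule supplied by the application. Theorem 1 of [5] asserts that the nodes converge to a common clustering, whatever the rule. We recall the problem in Sect. 3 and the algorithm in Sect. 4, after reviewing earlier work in Sect. 2.

The proof in [5] follows the largest angle between a cluster and each coordinate axis. It uses two trigonometric appendices and an analysis of the least recurring weight near the limiting angle to isolate one family of clusters. It then peels off further families by induction, and combines the results over all axes. For the weights at individual nodes, it appeals to an external analysis of gossip.

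In Sect. 5 we replace all of these steps by one observation. The weighted sum of distances between all pairs of clusters is unchanged by a split, and its drop in a merge pays for the distance the merged clusters move. Total movement is therefore finite, and the clusters settle into finitely many classes that no longer mix. Whole nodes and messages also split and merge, so they settle into classes too. Connectivity leaves room for only one class of this second kind, which is agreement.

We use two assumptions on weights, both from [5, Sect. 4.2]. The first is that every cluster weighs at least some $q>0$. The second is that quantization errors do not occur. It is informal in [5], where it is attributed to $q$ being small; we state it as exact halving. Appendix A shows that small $q$ alone does not suffice, so the theorem is false if read without an assumption of this kind.

The contributions are as follows:

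- A self-contained proof of the convergence theorem under these two assumptions, with no further restriction on topology, delays or merging decisions (Sect. 5).
- A proof under the lower bound alone, and so with rounding allowed, of everything except the convergence of relative weights at individual nodes (Sect. 5).
- A counterexample to that remaining claim under rounding, and an exact criterion for it when the limiting summaries are at positive distances (Appendix A).

## 2 Related work

The problem, the algorithm, the mixture vectors and requirements R1–R4 are due to Eyal et al. [4,5], and we know of no proof of their theorem other than their own. We keep their division into collective and distributed convergence. Lemmas 1 and 4 below are their Lemmas 1 and 7, with essentially the same short arguments. Their Lemma 8, on weights, is attributed to Boyd et al. [1], who analyze randomized schedules; we prove our version directly. Diffusing weights and tracing each input's contribution go back to the push-sum protocol of Kempe et al. [8].

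The sum of pairwise distances is a known potential for averaging. Liu et al. [9] use such sums for deterministic gossip, and Dinitz et al. [3] for load balancing. Gilbert et al. [6, Lemma 7 and Claim 6] reproduce the latter argument, and also compute the effect of splitting every node in two. Our Lemma 2 is a weighted, vector-valued form of this argument.

Lorenz [10], Moreau [11], and Hendrickx and Tsitsiklis [7] study averaging with reciprocal influence, where agents separate into groups that each reach consensus. Chazelle [2] bounds the total movement in bidirectional systems. Lemma 3 is a statement of this type: when weights are multiples of $q$, each quantum can be viewed as an agent.

Treating data in transit as additional agents is common in analyses of push-sum. Olshevsky et al. [12] do so while allowing logarithmically growing intervals between communications. Here the lower bound on weights takes the place of a timing assumption. None of the results in this section is used in our proofs.

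## 3 Model and problem definitions

### 3.1 Network model

There are $n\ge2$ nodes in a fixed directed network, which is connected: every node has a path to every other. Each message is delivered exactly once, after an arbitrary finite delay, and only messages that were sent are delivered. An execution is an infinite sequence of atomic send and receive events. It is *fair*: every node sends to each of its neighbors infinitely often.

### 3.2 The distributed clustering problem

Node $i$ has an input $val_i$ from an arbitrary domain. We fix the inputs and describe clusters by their mixture vectors.

**Definition 1** (*Cluster*) A cluster is a nonzero vector $v\in[0,1]^n$, where $v_i$ is the portion of node $i$'s input that it contains. A *clustering of the inputs* consists of at most $k$ clusters whose sum is $\mathbf 1=(1,\dots,1)$, where $k$ is a system parameter.

The *weight* of a nonzero nonnegative vector $v$ is $|v|=\sum_i v_i$, and its *direction* is $\hat v=v/|v|$. The direction of a sum is a convex combination of the directions of its terms. We write $\|\cdot\|$ for the Euclidean norm.

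Each cluster $v$ has a *summary* $f(v)$ in a pseudo-metric space $(\mathcal S,d_S)$. *An example is the centroid, $f(v)=\sum_i\hat v_i\,val_i$.* Nodes store and send only *records* $\langle s,w\rangle$, each consisting of a summary and a weight.

**Definition 2** (*Convergence*) A sequence of finite lists of records $\{\langle s_j(t),w_j(t)\rangle\}_j$ converges to the clusters $D_1,\dots,D_l$ if there are maps $\psi_t$ from the records at time $t$ to $\{1,\dots,l\}$ such that, as $t\to\infty$,

$$\max_j\, d_S\big(s_j(t),f(D_{\psi_t(j)})\big)\to0, \tag{C1}$$

$$\frac{\sum_{j:\psi_t(j)=x}w_j(t)}{\sum_j w_j(t)}\to\frac{|D_x|}{\sum_y|D_y|}\quad\text{for every }x. \tag{C2}$$

**Definition 3** (*Distributed clustering*) The problem is solved in an execution if the lists held by all nodes converge to one and the same clustering of the inputs.

## 4 Generic clustering algorithm

### 4.1 Algorithm

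The application supplies three functions: `valToSummary`, `partition` and `mergeSet`. The algorithm of [5] is given below. The bracketed vectors are auxiliary and serve only the analysis.

> **Algorithm 1** (at node $i$)
>
> *Initially.* Hold the single record $\langle\texttt{valToSummary}(val_i),1\rangle\ [e_i]$, where $e_i$ is the $i$th unit vector.
>
> *Send.* Choose a neighbor. For each record $\langle s,w\rangle\ [v]$, let $\lambda=\mathit{half}(w)/w$. Keep $\langle s,\lambda w\rangle\ [\lambda v]$, and put $\langle s,(1-\lambda)w\rangle\ [(1-\lambda)v]$ in the message to that neighbor.
>
> *Receive.* Use `partition` to divide the held and received records into at most $k$ groups. Replace each group $G$ by $\langle\texttt{mergeSet}(G),\sum_G w\rangle\ [\sum_G v]$.

In [5], $\mathit{half}(w)$ rounds $w/2$ to a nearest multiple of a quantum $q>0$, and `partition` may not leave a record of weight $q$ alone in its group. Our proof does not depend on these details. It allows real weights, and refers only to the following properties of an execution.

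**W1** (*Lower bound*) Every record has weight at least $q$.

**W2** (*No quantization errors*) In all but finitely many sends, every record is halved exactly.

W1 is part of the model of [5], where the admissible weights are $q,2q,\dots$, and it is used in Lemmas 4 and 6 there. In particular, a split never produces an empty record. **We assume W1 throughout.** W2 is used only in part (b) of Theorem 1.

### 4.2 Auxiliaries and instantiation requirements

The application's functions must satisfy the following for all clusters.

**R1** There is a constant $\rho$ with $d_S(f(u),f(v))\le\rho\cdot\angle(u,v)$, where $\angle(u,v)$ is the angle between $u$ and $v$.

**R2** $\texttt{valToSummary}(val_i)=f(e_i)$.

**R3** $f(\alpha v)=f(v)$ for $\alpha>0$.

**R4** Applied to the records $\langle f(v),|v|\rangle$ for $v\in V$, `mergeSet` returns $f(\sum_{v\in V}v)$.

(In [5], R1 and R3 are written for $(0,1]^n$ but are applied, as here, to vectors that may have zero coordinates.)

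Let $pool(t)$ be the multiset of auxiliary vectors of all records at time $t$, at nodes and in transit.

**Lemma 1** (Auxiliary correctness) *The vectors in $pool(t)$ sum to $\mathbf 1$, and a record with auxiliary vector $v$ equals $\langle f(v),|v|\rangle$.*

*Proof* Both claims hold initially, by R2. Every event preserves the sum of the vectors, and applies the same linear operations to weights as to vectors. Summaries remain correct by R3 in a send and by R4 in a receive. □

From now on we identify a record with its cluster.

## 5 Convergence proof

Sect. 5.1 studies arbitrary sequences of splits and merges. We apply the result to clusters in Sect. 5.2, and to nodes and messages in Sect. 5.3.

### 5.1 Splits and merges

**Definition 4** (*Split–merge sequence*) Let $P_0,P_1,\dots$ be finite multisets of nonnegative vectors in $\mathbb R^d$, all of weight at least $q$. They form a split–merge sequence if each $P_{t+1}$ arises from $P_t$ by one of two operations:

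- a *split* replaces a member $v$ by $\lambda v$ and $(1-\lambda)v$, where $0<\lambda<1$;
- a *merge* replaces two members $u,v$ by $u+v$.

The new members are *children* of those they replace, and an untouched member is its own child.

**Lemma 2** (Finite movement) *For every split–merge sequence there are numbers $\varepsilon_0\ge\varepsilon_1\ge\cdots$ tending to $0$ such that, whenever $v'\in P_{t+1}$ is a child of $v\in P_t$,*

$$\|\hat v'-\hat v\|\le\varepsilon_t-\varepsilon_{t+1}. \tag{1}$$

*Proof* Define

$$[u,v]=\big\|\,|v|\,u-|u|\,v\,\big\|=|u|\,|v|\,\|\hat u-\hat v\|,$$

and let $\Phi_t$ be the sum of $[u,v]$ over all unordered pairs of members of $P_t$. The vector $|v|u-|u|v$ is linear in each argument, so

$$[\lambda v,z]=\lambda[v,z],\qquad [u+v,z]\le[u,z]+[v,z].$$

A split changes no direction. It leaves $\Phi$ unchanged, by the first relation and because the two parts are parallel.

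A merge of $u$ and $v$ removes the term $[u,v]$, and by the second relation it does not increase the sum of the other terms. Thus $\Phi$ drops by at least $q^2\|\hat u-\hat v\|$. The direction of $u+v$ lies on the segment from $\hat u$ to $\hat v$, so it is within $\|\hat u-\hat v\|$ of both.

Hence $\Phi_t$ is nonincreasing with a limit $\Phi_\infty\ge0$, and $\varepsilon_t=(\Phi_t-\Phi_\infty)/q^2$ satisfies (1). □

**Lemma 3** (Coloring) *For every split–merge sequence there is a time $T$ such that the members of all $P_t$, $t\ge T$, can be colored with finitely many colors as follows.*

1. *Every child has the color of each of its parents. Consequently, the sum $D_x$ of the members of $P_t$ of color $x$ does not depend on $t$.*
2. *Every $v\in P_t$ of color $x$ satisfies $\|\hat v-\hat D_x\|\le\varepsilon_t$, where $\varepsilon_t\to0$.*

*Proof* A *lineage* is a sequence $v_0,v_1,\dots$ in which $v_{t+1}\in P_{t+1}$ is a child of $v_t\in P_t$. Every member, and every parent–child pair, lies on a lineage. Summing (1) shows that the directions along a lineage converge to a limit $x$, with

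$$\|\hat v_t-x\|\le\varepsilon_t\quad\text{for all }t. \tag{2}$$

So two lineages that meet at time $t$ have limits at most $2\varepsilon_t$ apart.

The total weight $W$ is constant, so $P_t$ has at most $N=\lfloor W/q\rfloor$ members. Among any $N+1$ lineages, some two therefore meet at each time. Since $\varepsilon_t\to0$, their limits cannot all be distinct. Hence there are at most $N$ limits.

Choose $T$ so that distinct limits are more than $2\varepsilon_T$ apart. For $t\ge T$, all lineages through a member of $P_t$ have the same limit, and we take this limit as the member's color. A parent and its child share a lineage, which gives item 1.

The direction $\hat D_x$ is a convex combination of the directions of color $x$ in $P_t$. By (2), it is within $\varepsilon_t$ of $x$ for every $t\ge T$. Thus $\hat D_x=x$, and (2) is item 2. □

### 5.2 Collective convergence

A send changes the pool by finitely many splits, and a receive changes it by finitely many merges of two vectors. Performed one at a time, these operations form a split–merge sequence, by W1. Lemma 3 therefore colors the clusters from some time $T$ of the execution onward. Number the colors $1,\dots,l$, and let $D_1,\dots,D_l$ be their sums. By Lemma 1, $\sum_xD_x=\mathbf 1$.

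**Corollary 1** *The pool converges to $D_1,\dots,D_l$, with $\psi_t$ mapping each cluster to its color for $t\ge T$.*

*Proof* The angle between two clusters is a continuous function of their directions. Item 2 of Lemma 3 and R1 therefore give

$$\max_{v\in pool(t)}d_S\big(f(v),f(D_{\psi_t(v)})\big)\to0, \tag{3}$$

which is (C1). The weight of color $x$ in the pool is exactly $|D_x|$, which gives (C2). □

### 5.3 Distributed convergence

**Lemma 4** *Eventually every node permanently holds a cluster of every color. In particular, $l\le k$.*

*Proof* After $T$, a node that holds or receives color $x$ holds it forever and includes it in every later message, because children inherit colors. At time $T$, color $x$ is at a node or on its way to one. By fairness, reliable delivery and connectivity, it reaches every node. A node holds at most $k$ clusters, so $l\le k$. □

It remains to treat the weights at each node. A *holder* is a node or a message in transit. From time $T$ on, its *profile* is the vector in $\mathbb R^l$ whose $x$th coordinate is the total weight of its clusters of color $x$. The direction of the profile lists the holder's relative weights. Call a send *proportional* if it leaves the direction of the sender's profile unchanged. A send that halves every record exactly is proportional.

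**Lemma 5** *If all but finitely many sends are proportional, then the direction of every node's profile converges to $(|D_1|,\dots,|D_l|)/n$.*

*Proof* Start after $T$ and after the last send that is not proportional. Every profile has weight at least $q$. A send splits the sender's profile into two parallel vectors, those of the sender and of the message. A receive replaces the profiles of the node and the message by their sum, since merging preserves colors. So the profiles of all holders form a split–merge sequence.

Apply Lemma 3 to this sequence, and call the resulting colors *labels*. By item 1, a holder never changes its label. A message has the label of its eventual recipient, since the two have a common child. A message sent after the labels are defined also has the label of its sender. Every channel carries such a message, so by connectivity all nodes, and hence all messages, have the same label.

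The sum of the profiles with this label is thus the sum of all profiles, $(|D_1|,\dots,|D_l|)$, whose weight is $n$. Item 2 gives the claim. □

We can now conclude. Part (b) below is Theorem 1 of [5], with its assumptions on weights made explicit.

**Theorem 1** *Run Algorithm 1 on any connected network, with any functions* `valToSummary`, `partition` *and* `mergeSet` *satisfying R1–R4. For every fair execution satisfying W1, there is a clustering $D_1,\dots,D_l$ of the inputs with the following properties.*

*(a) The pool converges to it. At every node, (C1) holds with maps $\psi_t$ that are onto for all large $t$.*

*(b) If the execution also satisfies W2, then the list of every node converges to it. That is, the distributed clustering problem is solved.*

*Proof* The clusters $D_x$ sum to $\mathbf 1$, and $l\le k$ by Lemma 4, so they form a clustering of the inputs. At every node, let $\psi_t$ map each cluster to its color (arbitrarily for $t<T$). A node's clusters belong to the pool, so Corollary 1 and Lemma 4 give (a). Under W2, all but finitely many sends are proportional, so Lemma 5 gives (C2) at every node. This proves (b). □

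## 6 Conclusion

When weights are bounded from below, splitting and merging can move directions only a finite total distance. Applied to clusters, this fact produces the destination clustering. Applied to nodes and messages, it shows that every node learns the correct weights, provided halving is exact. The argument uses nothing about how merges are chosen, and it does not need weights to be multiples of a quantum.

## Appendix A: The effect of rounding

This appendix is not needed for Theorem 1. It shows that W2 cannot be deleted from part (b). We first show that, for quantized weights and separated limiting summaries, the hypothesis of Lemma 5 is necessary as well as sufficient.

**Proposition 1** *Suppose that all weights in an execution are positive multiples of $q$, and that $d_S(f(D_x),f(D_y))>0$ for $x\ne y$. Then the nodes converge to a common clustering of the inputs if and only if all but finitely many sends are proportional.*

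*Proof* Sufficiency is the proof of Theorem 1(b).

Conversely, suppose a node converges to some clusters $\{E_y\}$, with maps $\psi_t$. The sets $Y_x=\{y:d_S(f(E_y),f(D_x))=0\}$ are disjoint. There are finitely many $E_y$, so by (3) and (C1), for large $t$ the map $\psi_t$ sends every cluster of color $x$ into $Y_x$. By (C2), the relative weight of color $x$ at the node converges.

This relative weight is a ratio of integers between $0$ and $n/q$. It takes finitely many values, so it is eventually constant. Hence the node's sends are eventually proportional. □

**Proposition 2** *Let $q=1/m$, where $m\ge16$ is an integer not divisible by $3$. Let $\mathit{half}(w)$ be a multiple of $q$ nearest to $w/2$, with ties broken in any way. There are an instantiation satisfying R1–R4 and a fair three-node execution satisfying W1 in which the nodes do not converge to a common clustering of the inputs.*

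*Proof* Use centroids of real inputs, with the usual distance and $k=2$, and let `mergeSet` take the weighted average. R2–R4 are immediate. For R1, let $a,b$ be the Euclidean unit vectors along $u,v$. Since $|a|\ge1$,

$$\|\hat u-\hat v\|_1\le 2\|a-b\|_1/|a|\le2\sqrt n\,\|a-b\|\le2\sqrt n\,\angle(u,v),$$

and the centroid is a linear function of the direction. Let `partition` group records by centroid whenever the rules of [5] permit this, and otherwise form a single group.

Take the ring $1\to2\to3\to1$ with inputs $1,0,0$. In each round, all three nodes send and then all three receive. Measure weight in units of $q$.

Every half formed in the first two rounds weighs at least $4$ units, and after these rounds each node holds one cluster of centroid $0$ and one of centroid $1$. In each later round, by induction, every half weighs at least $2$ units and every cluster is rebuilt from two halves. So W1 holds, no record of weight $q$ occurs, and records are always grouped by centroid.

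Both centroids persist and there are at most two colors. By (3), the colors are therefore eventually the two centroid classes. The class of centroid $1$ has $m$ of the $3m$ units.

Suppose the nodes converge. By Proposition 1 and Lemma 5, the relative weight of centroid $1$ at each node tends to $1/3$. It takes finitely many values, so from some time on it equals $1/3$.

In every subsequent round, node $i$ starts with some $b_i$ units of centroid $1$ and $2b_i$ units of centroid $0$. When it sends, it keeps exactly $b_i$ units of the latter, so it must keep exactly $b_i/2$ units of the former. With indices modulo $3$, and since $b_1+b_2+b_3=m$, the next round starts with

$$b_i'=\frac{b_i+b_{i-1}}2=\frac{m-b_{i+1}}2,\qquad\text{so}\qquad 3b_i'-m=-\frac{3b_{i+1}-m}{2}.$$

Thus $\max_i|3b_i-m|$ is halved in every round. But it is always a positive integer, because $3$ does not divide $m$. This is a contradiction. □

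With real weights and exact halving, the same schedule keeps every weight at least $1/8$. It then satisfies both W1 and W2, and the nodes converge by Theorem 1.
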